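# Optimal inference for survivor-complier effects under selection on treatment, with two instruments and strata of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment is defined only for patients who pass a selection step, an instrument that also shifts selection leaves the survivor-complier effect unidentified. The usual remedy is to add a second instrument and hold the selection probability fixed, which requires estimating that probability. We show that this estimation can be avoided, and we determine the best attainable precision. We assume bounded outcomes, two ordered instruments, and a monotonicity condition within strata, each of which has its own unknown selection rule. From pairs of patients in the same stratum we build a confidence interval for a positively weighted average of survivor-complier effects. Its coverage holds in finite samples, with no smoothness conditions. Suppose also that the instrument densities are known and bounded away from zero and infinity, the regression functions have bounded continuous gradients, and the instruments are jointly relevant. Then the expected length is $O(N^{-1/6})$, where $N$ counts within-stratum pairs, so two patients per stratum suffice. This rate is minimax for every configuration of stratum sizes. The densities may be unknown when strata are large, but not when they are pairs. For pairs with known densities and $s$-smooth regression functions, $s\ge1$, the minimax estimation rate is $N^{-(2s-1)/(4s+2)}$.

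## 1 Introduction

### 1.1 Selection on Treatment

Does prompt transfer to intensive care save lives? Kennedy, Harris and Keele (2019), henceforth KHK, approached this question using bed availability as an instrument. A waiting time exists only for admitted patients, and free beds change who is admitted as well as how long they wait. Restricting the analysis to admitted patients therefore invalidates the instrument. The same bias arises when two treatments are compared after discarding people who received neither (Swanson et al. 2015).

KHK bounded the effect among *survivor-compliers*, the patients who are admitted under both instrument values and treated promptly under only one. In their application the bounds were $[-1,1]$, with or without covariates. We ask what it takes to obtain a confidence interval that shrinks to a point, while keeping assumptions of the same qualitative kind.

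### 1.2 A Second Instrument

Suppose we record both the beds that are free now and the beds expected to be free later in the day. Both encourage admission, but the first does more to shorten the wait. Exchanging one for the other at the right rate changes treatment while leaving admission fixed.

This rate of exchange is unknown, and it may differ between hospitals, assessing physicians and kinds of patient. A single admission rule is most credible within a narrow stratum, which is exactly where it cannot be estimated. Pooling strata can give the wrong sign (Section 4).

### 1.3 A Pairwise Approach

We use the admission of one patient to construct an instrument for another patient in the same stratum. In expectation, the resulting contrast is *exactly* a mixture of binary-instrument comparisons of the type studied by KHK. Under regularity conditions, its effect on selection can be made small while its effect on treatment stays bounded away from zero (Theorems 1 and 2). This gives a finite-sample interval of length $O(N^{-1/6})$, and Theorem 3 shows that the order is optimal. With $n$ patients, the rate is $n^{-1/3}$ for one large stratum and $n^{-1/6}$ for matched pairs. Theorem 4 describes what additional smoothness provides.

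Earlier work falls into two groups. The first improves inference on bounds. Ji, Lei and Spector (2023) give covariate-assisted bounds that tolerate misspecified outcome models. Semenova, Khandamiryan and Korobka (2026) efficiently estimate sharp bounds for principal strata of unknown size. Kamat, Norris and Pecenco (2023) bound effects in sequential choice models with discrete instruments.

The second group obtains point identification by holding the selection probability fixed. This idea goes back to Heckman (1979), Ahn and Powell (1993) and Das, Newey and Vella (2003). See Lee and Salanié (2018), Arteaga (2023) and Humphries et al. (2025) for multiple treatments, and Pan and Zhang (2024) for a machine learning first step. Our Proposition 1 is a version of this known argument. Estimators based on it require a consistent estimate of the selection probability and have asymptotic guarantees. The closest result for small strata is Kyriazidou (1997), who allows fixed effects but requires a linear selection index with common coefficients. We allow a different nonparametric index in every stratum. Even for a single stratum, we know of no earlier shrinking interval that is valid without smoothness, nor of a matching lower bound.

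Several tools are borrowed. Instruments built from other observations appear in Angrist, Imbens and Krueger (1999), and pairwise estimators of quadratic functionals in Bickel and Ritov (1988) and Robins et al. (2008). Our one-sided discretization resembles upwind schemes for conservation laws (Crandall and Majda 1980). The lower bounds use the mixture method (Ingster and Suslina 2003), applied to interval length as in Low (1997).

Section 2 sets up the model, Section 3 states the main results, Section 4 gives an example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Notation, Causal Estimand, & Identification

### 2.1 Notation

There are $J$ strata, and stratum $j$ contains $m_j$ patients. Patients are independent, and identically distributed within a stratum. Nothing links the distributions in different strata. Write
$$N_j=m_j(m_j-1),\qquad N=\sum_jN_j,\qquad \nu_j=N_j/N .$$
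We assume $N>0$ except in Theorem 3.

For each patient we observe an instrument $Z\in[0,1]^2$ and a selection indicator $S$. When $S=1$ we also observe a binary treatment $A$ and an outcome $Y\in[0,1]$. Products such as $SA$ and $SY$ are zero when $S=0$. The potential variables are $S^z$, $A^z$ (defined when $S^z=1$) and $Y^a$, taken to be jointly measurable. Define
$$\lambda_j(z)=\mathbb E_j(S^z),\qquad \theta_j(z)=\mathbb E_j(S^zA^z),\qquad \mu_j(z)=\mathbb E_j(S^zY^{A^z}).$$
Inequalities between vectors are coordinatewise.

### 2.2 Causal Estimand

For two instrument values $z,z'$, the survivor-complier proportion and effect of KHK are
$$\alpha_j(z,z')=\mathbb P_j(S^z=S^{z'}=1,\ A^{z'}>A^z),$$
$$\psi_j(z,z')=\mathbb E_j(Y^1-Y^0\mid S^z=S^{z'}=1,\ A^{z'}>A^z).$$
We set $\alpha_j\psi_j=0$ when $\alpha_j=0$. Our targets are averages of these effects with nonnegative weights. If all the effects equal $\tau$, so does every target.

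### 2.3 Identification Conditions

Write $z\preceq_jz'$ if
$$z_1\le z_1'\quad\text{and}\quad\big[\,z_2\le z_2'\ \text{ or }\ \lambda_j(z)<\lambda_j(z')\,\big].$$

**Assumption 1 (Consistency and exclusion).** $S=S^Z$, and if $S=1$ then $A=A^Z$ and $Y=Y^A$.

**Assumption 2 (Unconfoundedness).** Within each stratum, $Z$ is independent of the collection of potential variables.

**Assumption 3 (Monotonicity).** If $z\preceq_jz'$, then almost surely in stratum $j$ we have $S^z\le S^{z'}$, and $A^z\le A^{z'}$ whenever $S^z=1$.

Assumption 3 is the monotonicity condition of KHK, applied to each pair $z\preceq_jz'$. Adding beds of either kind causes nobody to be refused or delayed. The same is true of exchanging later beds for present beds, provided the exchange raises the stratum's admission rate.

For example, the assumption holds if $S^z=\mathbb 1\{U\le\lambda_j(z)\}$ with $\lambda_j$ nondecreasing, and each patient's $A^z$ is a nondecreasing function of $(z_1,\lambda_j(z))$. The variable $U$, that function and the potential outcomes may be arbitrarily dependent, and $\lambda_j$ may be discontinuous.

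For differentiable functions write $\{u,v\}=\partial_1u\,\partial_2v-\partial_2u\,\partial_1v$.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $\lambda_j,\theta_j,\mu_j$ be continuously differentiable. Then $|\{\mu_j,\lambda_j\}|\le\{\theta_j,\lambda_j\}$. At each interior $z$ where $\{\theta_j,\lambda_j\}>0$, the ratio $\{\mu_j,\lambda_j\}/\{\theta_j,\lambda_j\}$ is the limit of $\psi_j(z,z')$ along a sequence $z'\to z$.*

For a bounded weight function $w\ge0$, put
$$\alpha^w=\sum_j\nu_j\int w\,\{\theta_j,\lambda_j\}\,dz,\qquad \psi^w=\frac1{\alpha^w}\sum_j\nu_j\int w\,\{\mu_j,\lambda_j\}\,dz .$$
The quantity $\alpha^w$ measures the joint strength of the instruments. When it is positive, $\psi^w$ is a positively weighted average of local survivor-complier effects.

## 3 Bounds, Inference, & Optimal Rates

### 3.1 Bounds

Fix an integer $K\ge1$ and let $h=1/(6K+7)$. For $k\in\{-K-1,\dots,K+1\}^2$ define
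$$c_k=(\tfrac12,\tfrac12)+h(2k_1+k_2,\ k_1+2k_2),\qquad C_k=c_k+(-h/2,h/2]^2 .$$
These cells are disjoint subsets of $[0,1]^2$. The shear ensures that
$$k\le k',\ k\ne k'\quad\Longrightarrow\quad z\le z'\ \text{ for all }z\in C_k,\ z'\in C_{k'}.\tag{1}$$

For $r=1,\dots,K$, *loop $r$* consists of the $8r$ lattice points with $|k|_\infty=r$, traversed counterclockwise:
$$(-r,-r)\to(r,-r)\to(r,r)\to(-r,r)\to(-r,-r).$$
Let $k^-$ be the predecessor of $k$ on its loop. Call $k$ *rising* if $k\ge k^-$, and *falling* otherwise. Set
$$k^*=k+(1,1)\ \text{ if $k$ is rising},\qquad k^*=k-(1,1)\ \text{ if $k$ is falling}.$$

Let $Q_{jk}$ be any probability distribution on $C_k$, and write $\bar u_j(k)=\int u_j\,dQ_{jk}$. Our basic contrast is
$$B_j(u)=\frac1K\sum_{1\le|k|_\infty\le K}\bar u_j(k^*)\big[\bar\lambda_j(k)-\bar\lambda_j(k^-)\big],\qquad B(u)=\sum_j\nu_jB_j(u).\tag{2}$$
It averages discrete versions of $\oint u\,d\lambda$ over the loops. Evaluating $u$ at $k^*$ makes the next result exact.

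**Theorem 1.** *Under Assumptions 1–3, there are nonnegative measures $\Gamma_j$ of mass at most one, concentrated on pairs $z\preceq_jz'$, such that for every bounded measurable $u_j$,*
$$B_j(u)=\int[u_j(z')-u_j(z)]\,d\Gamma_j(z,z').$$
*Define*
$$\alpha^K=\sum_j\nu_j\int\alpha_j\,d\Gamma_j,\qquad \psi^K=\frac1{\alpha^K}\sum_j\nu_j\int\alpha_j\psi_j\,d\Gamma_j ,$$
*where $\psi^K$ may be any number in $[-1,1]$ if $\alpha^K=0$. Then*
$$0\le B(\theta)-\alpha^K\le B(\lambda),\qquad 0\le B(\mu)-\alpha^K\psi^K\le B(\lambda),\tag{3}$$
*and consequently*
$$|B(\mu)-\psi^KB(\theta)|\le2B(\lambda).\tag{4}$$
*If every $\lambda_j$ is $L$-Lipschitz, then $B(\lambda)\le3L/K$.*

Thus $B(\lambda)$, $B(\theta)$ and $B(\mu)$ are the effects of a synthetic monotone instrument on $S$, $SA$ and $SY$. The comparisons in $\Gamma_j$ adapt to the admission rule of stratum $j$, but we never need to learn them. Expression (2) is bilinear in the regression functions, so with known cell probabilities two patients estimate it without bias.

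### 3.2 Estimation & Inference

Write $B_j(u)=\sum_{p,q}\bar u_j(p)M(p,q)\bar\lambda_j(q)$, where
$$M(p,q)=\frac1K\sum_{1\le|k|_\infty\le K}\mathbb 1(p=k^*)\big[\mathbb 1(q=k)-\mathbb 1(q=k^-)\big].$$
For $u=\lambda,\theta,\mu$, let $T=S,SA,SY$ respectively. Let $p_i$ index the cell containing $Z_i$. Patients outside all cells contribute zero below. There are two versions of the estimator.

*Known design.* Let $\pi_{jk}=\mathbb P_j(Z\in C_k)$, and let $Q_{jk}$ be the law of $Z$ given $Z\in C_k$. Define
$$\hat B_j(u)=\frac1{N_j}\sum_{i\ne i'\text{ in stratum }j}\frac{M(p_i,p_{i'})}{\pi_{jp_i}\pi_{jp_{i'}}}\,T_iS_{i'} .$$

*Unknown design.* Let $\pi_{jk}$ be the observed fraction of stratum $j$ in $C_k$, and let $Q_{jk}$ be the empirical law of those instrument values. Use the same formula with $m_j^2$ in place of $N_j$. The weights in $\psi^K$ now depend on the realized instruments, and coverage is conditional on them.

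In both versions put $\hat B=\sum_j\nu_j\hat B_j$, and let $\rho$ be the smallest $\pi_{jk}$ among strata with $m_j\ge2$. For $\gamma\in(0,1)$ define
$$\sigma^2=\frac{12}{K\rho\sqrt N}+\frac{32}{\rho^2N},$$
$$I=\Big\{t\in[-1,1]:\ |\hat B(\mu)-t\hat B(\theta)|\le2\hat B(\lambda)+4\sigma/\sqrt\gamma\Big\}.$$
Let $\hat\psi$ be $\hat B(\mu)/\hat B(\theta)$ truncated to $[-1,1]$, or zero if the ratio is undefined. If $\rho=0$, take $I=[-1,1]$.

To state rates, let
$$D_t=\{(\tfrac12,\tfrac12)+x(2,1)+y(1,2):|x|,|y|\le t\},\qquad w(z)=\big(1-6\min\{t:z\in D_t\}\big)_+ .$$
This tent-shaped weight is used until Section 3.4. Fix $0<f_0<1<f_1$. Let $\mathcal P(L,\delta)$ be the class of models satisfying Assumptions 1–3 and the following conditions.

**Condition 1.** In each stratum, $Z$ has a density $f_j$ on $[0,1]^2$ with $f_0\le f_j\le f_1$.

**Condition 2.** The functions $\lambda_j,\theta_j,\mu_j$ are continuously differentiable with gradient norms at most $L$, and $\alpha^w\ge\delta>0$.

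**Theorem 2.**

*(a) Under Assumptions 1–3 alone, both versions satisfy $\mathbb P(\psi^K\in I)\ge1-\gamma$, for every $K$ and all stratum sizes.*

*(b) Take $K=\lceil N^{1/6}\rceil$ and the known-design version. Uniformly over $\mathcal P(L,\delta)$ and all stratum sizes,*
$$\mathbb E\,\mathrm{length}(I)+\mathbb E|\hat\psi-\psi^w|+\mathbb E|\psi^K-\psi^w|\le CN^{-1/6},$$
*where $C$ depends only on $(L,\delta,f_0,\gamma)$.*

*(c) The same bound holds for the unknown-design version if every stratum with $m_j\ge2$ has $m_j\ge C_0N^{1/3}\log N$, where $C_0$ depends only on $f_0$.*

The procedure uses neither $L$ nor $\delta$. If the admission rule has jumps, their contribution to the bias is estimated through $\hat B(\lambda)$, and coverage is retained. For strata of a common size $m$ with $n$ patients in total, (c) applies once $m$ exceeds a constant multiple of $\sqrt n\,(\log n)^{3/2}$.

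### 3.3 Optimality

Our lower bounds already hold in a small submodel. In a *threshold model with effect $\tau$*, each patient has a uniform variable $U$ on $(0,1)$, the outcomes are binary, Assumptions 1–2 hold, and
$$S^z=\mathbb 1\{U\le\lambda_j(z)\},\qquad A^z=\mathbb 1\{U\le\theta_j(z)\},\qquad \mathbb E_j(Y^a\mid U)=g_j(U)+a\tau .$$
Here $0<\theta_j<\lambda_j<1$ are continuously differentiable, with positive partial derivatives and $\{\theta_j,\lambda_j\}>0$. Lemma 2 in the Appendix shows that Assumption 3 holds and that every survivor-complier effect equals $\tau$.

Call a threshold model *$\eta$-regular* if, for every $j$:

- $\theta_j$, $\lambda_j-\theta_j$, $1-\lambda_j$ and $\{\theta_j,\lambda_j\}$ are at least $\eta$;
- the partial derivatives of $\lambda_j$ and $\theta_j$ lie in $[\eta,1/\eta]$;
- $g_j$ is $(1/\eta)$-Lipschitz, and both $g_j$ and $g_j+\tau$ lie in $[\eta,1-\eta]$.

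Let $\mathcal T(L,\delta)$ consist of the threshold models in which $\lambda_j,\theta_j,\mu_j$ have continuous gradients of norm at most $L$, and $\int w\{\theta_j,\lambda_j\}\ge\delta$ for every $j$. Under Condition 1, and when $N>0$, it is a subset of $\mathcal P(L,\delta)$.

**Theorem 3.** *For every $\eta>0$ there are $L,\delta,c>0$, depending only on $(\eta,f_1)$, with the following property. Fix any stratum sizes, with $N=0$ allowed, any known densities satisfying Condition 1, and any $\eta$-regular threshold model $\mathbb P$. Every interval $I'$ that covers $\tau$ with probability at least $3/4$ throughout $\mathcal T(L,\delta)$ satisfies*
$$\mathbb E_{\mathbb P}\,\mathrm{length}(I')\ge c\,(N+1)^{-1/6}.$$
*Every estimator $\hat\tau$ satisfies $\sup_{\mathcal T(L,\delta)}\mathbb E|\hat\tau-\tau|\ge c\,(N+1)^{-1/6}$.*

Hence, for large $L$ and small $\delta$, the minimax rate over $\mathcal P(L,\delta)$ with known densities is exactly $N^{-1/6}$. The stratum sizes affect this rate only through the number of pairs. One patient per stratum does not permit uniformly consistent estimation, whereas two do.

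The length bound holds at *each* regular threshold model, including infinitely differentiable ones. No interval that is valid under Assumptions 1–3 can therefore achieve a faster rate at these models by adapting to their smoothness.

Some knowledge of the design is necessary when strata are pairs.

**Proposition 2.** *Suppose $m_j=2$ for all $j$, and the densities $f_j$ are unknown apart from Condition 1. For large $L$ and small $\delta$ there is $c>0$, independent of $J$, such that every estimator satisfies $\sup\mathbb E|\hat\tau-\tau|\ge c$. The supremum is over these densities and $\mathcal T(L,\delta)$.*

### 3.4 Additional Smoothness

Faster rates are available if smoothness is assumed. Now let $w\ge0$ be any nonzero infinitely differentiable function with compact support in $(0,1)^2$. For $s\ge1$, let $\mathcal P_s(L,\delta)$ consist of the models satisfying Assumptions 1–3 and Condition 1 in which $\alpha^w\ge\delta$ and $\lambda_j,\theta_j,\mu_j$ have Hölder $C^s$ norm at most $L$. For integer $s$ we use the usual norm on $s$ times continuously differentiable functions.

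**Theorem 4.** *Suppose the densities $f_j$ are known.*

*(a) There is an estimator $\tilde\psi$, depending on $s$, such that for all stratum sizes*
$$\sup_{\mathcal P_s(L,\delta)}\mathbb E|\tilde\psi-\psi^w|\le C\Big[N^{-\frac{2s-1}{4s+2}}+\big(\max_jm_j/N\big)^{1/2}\Big].$$

*(b) If $m_j=2$ for all $j$, $L$ is large and $\delta$ is small, the minimax mean absolute error over $\mathcal P_s(L,\delta)$ has exact order $N^{-(2s-1)/(4s+2)}$. The lower bound holds within threshold models.*

*The constants do not depend on the number or sizes of the strata.*

With $n$ patients in strata of common size $m\ge2$, part (a) gives the rate $n^{-1/2}$ when $m\ge n^{2/(2s-1)}$. Matched pairs approach this rate as $s$ grows, but do not reach it for any finite $s$.

## 4 An Example

Let $Z$ be uniform, and define
$$\lambda^\circ(z)=\frac34+\frac{z_1+z_2}{20},\qquad \theta^\circ(z)=\frac1{10}+\frac{2z_1+z_2}{20}.$$
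Their centered versions are $\lambda^c=\lambda^\circ-0.8$ and $\theta^c=\theta^\circ-0.175$. Consider two equally common types of stratum, with
$$\theta_\pm=\theta^\circ,\qquad\lambda_\pm=\lambda^\circ\pm0.4\,\theta^c,\qquad \mu_\pm=\tfrac12\lambda_\pm\pm0.2(\lambda_\pm-0.8)-0.04\,\theta^\circ .$$
By Lemma 3 in the Appendix, both types arise from threshold models with $\tau=-0.04$. Prompt transfer lowers mortality by four percentage points in every stratum.

The pooled regression functions are $\lambda^\circ$, $\theta^\circ$ and $\lambda^\circ/2+0.04\,\theta^\circ$ plus a constant. Holding the pooled admission probability fixed therefore suggests that prompt transfer *raises* mortality by four points, even with unlimited data. In contrast, $\hat\psi$ converges to $-0.04$ with only two patients per stratum and without knowledge of the types.

## 5 Discussion

Under within-stratum monotonicity, a second instrument can remove selection on treatment without the selection rule ever being learned. Coverage needs no smoothness. For a known design satisfying Conditions 1–2, the optimal precision is determined by the number of within-stratum pairs.

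There are limitations. Assumption 3 restricts how differently patients in one stratum may respond to the two instruments, a concern raised by Mogstad, Torgovitsky and Walters (2021). Small strata weaken this restriction but do not remove it. Independence between patients ignores their competition for beds. As usual with instruments, the weights in the target depend on the first stage. The constants in $I$ are conservative, and we have not studied its performance on data.

Two questions remain open: the optimal rate for unknown designs with stratum sizes between those of Proposition 2 and Theorem 2(c), and whether Theorem 4(a) is sharp for large strata when $s>1$.

## 7 Appendix

We drop the subscript $j$ when working in one stratum. The constant $C$ may change between lines.

### 7.1 Proof of Proposition 1

**Lemma 1.** *For $z\preceq z'$ write $\Delta u=u(z')-u(z)$, and evaluate $\alpha,\psi$ at $(z,z')$. Then*
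$$0\le\Delta\theta-\alpha\le\Delta\lambda,\qquad0\le\Delta\mu-\alpha\psi\le\Delta\lambda .$$
*In particular, $\lambda$ and $\theta$ are nondecreasing, and $|\Delta\mu|\le\Delta\theta+\Delta\lambda$.*

*Proof.* Patients with $S^z=1$ remain selected at $z'$, and their treatment can only increase. They contribute $\alpha$ to $\Delta\theta$ and $\alpha\psi$ to $\Delta\mu$. Patients with $S^{z'}>S^z$ have total probability $\Delta\lambda$, and each contributes a value in $[0,1]$ to both differences. All others contribute zero. ∎

Fix an interior $z$. If $\nabla\lambda(z)=0$, both brackets vanish. Otherwise let $v=(\partial_2\lambda,-\partial_1\lambda)$ and $z'=z+t[v+\epsilon(1,1)]$. For each $\epsilon>0$ and all small $t>0$, we have $z_1'>z_1$ and $\lambda(z')>\lambda(z)$, so $z\preceq z'$.

Let $\epsilon\to0$, with $t\to0$ fast enough that this holds. Then $\Delta u/t\to\{u,\lambda\}$ for $u=\lambda,\theta,\mu$, and in particular $\Delta\lambda/t\to0$. By Lemma 1,
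$$\alpha/t\to\{\theta,\lambda\},\qquad\alpha\psi/t\to\{\mu,\lambda\}.$$
Both claims follow because $|\psi|\le1$. The inequality extends to the boundary by continuity. ∎

### 7.2 Proof of Theorem 1

Fix loop $r$. By (1), $\bar\lambda$ is nondecreasing along the rising half and nonincreasing along the falling half. For each level $t\in(\bar\lambda(-r,-r),\bar\lambda(r,r)]$ there are therefore a unique rising $k=k(t)$ and a unique falling $l=l(t)$ with
$$\bar\lambda(k^-)<t\le\bar\lambda(k),\qquad\bar\lambda(l)<t\le\bar\lambda(l^-).\tag{5}$$
The part of the sum in (2) belonging to loop $r$ equals
$$\int\big[\bar u(k(t)^*)-\bar u(l(t)^*)\big]\,dt ,$$
where the integral is over these levels.

We claim that $z\preceq z'$ for all $z\in C_{l^*}$ and $z'\in C_{k^*}$. By (1) and (5),
$$\lambda(z)\le\bar\lambda(l)<t\le\bar\lambda(k)\le\lambda(z').\tag{6}$$
It remains to compare first coordinates. Rising points have $k_1\ge k_2$ and falling points have $l_1\le l_2$. Hence $c_{k^*}$ lies on or below the diagonal of the unit square, and $c_{l^*}$ lies on or above it. If the first coordinate of $c_{l^*}$ were at least that of $c_{k^*}$, we would have $c_{l^*}\ge c_{k^*}$. This would give $\lambda(c_{l^*})\ge\lambda(c_{k^*})$, contradicting (6). The first coordinate of $c_{l^*}$ is thus smaller by at least $h$, so $z_1<z_1'$. This proves the claim.

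The measure
$$\Gamma=\frac1K\sum_{r=1}^K\int Q_{l(t)^*}\otimes Q_{k(t)^*}\,dt$$
now has the stated properties. Integrating Lemma 1 gives (3). Inequality (4) follows from
$$B(\mu)-\psi^KB(\theta)=[B(\mu)-\alpha^K\psi^K]-\psi^K[B(\theta)-\alpha^K].$$

Finally, (5) gives $\bar\lambda(k^-)<\bar\lambda(l^-)$, so
$$\bar\lambda(k^*)-\bar\lambda(l^*)\le[\bar\lambda(k^*)-\bar\lambda(k^-)]+[\bar\lambda(l^-)-\bar\lambda(l^*)].$$
Points in $C_{k^*}$ and $C_{k^-}$ are at most $\sqrt{61}\,h<8h$ apart, and the same holds for $l$. In the Lipschitz case, therefore, $B(\lambda)\le16Lh\le3L/K$. ∎

### 7.3 Proof of Theorem 2

#### 7.3.1 Properties of $M$

We have $k^*\notin\{k,k^-\}$, so $M$ has zero diagonal. The map $k\mapsto k^*$ is injective. Indeed, a rising and a falling point could share an image only if both lay on the diagonal, and those images are $(r+1,r+1)$ and $(-r'-1,-r'-1)$. Thus $M$ has $8K(K+1)$ nonzero entries, each equal to $\pm1/K$.

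The total variation of $\bar\lambda(k)$ around a loop is at most 2. As $k$ goes around loop $r$, the points $k^*$ increase from $(-r-1,-r-1)$ to $(r+1,r+1)$ and then decrease back. By (1) and Lemma 1, the total variation of $\bar u(k^*)$ around the loop is at most 4 for $u=\lambda,\theta,\mu$.

Up to sign, the nonzero entries of $KM\bar\lambda$ are increments of $\bar\lambda(k)$, and those of $KM^\top\bar u$ are increments of $\bar u(k^*)$. Each increment appears once and has absolute value at most 1. Therefore
$$\|M\bar\lambda\|_2^2\le\frac2K,\qquad\|M^\top\bar u\|_2^2\le\frac4K,\qquad\sum_{p,q}M(p,q)^2\le16.\tag{7}$$

#### 7.3.2 Variance and coverage

For a kernel $F$ and $m\ge2$ independent, identically distributed observations, the Hoeffding decomposition gives
$$\mathrm{var}\Big[\frac{\sum_{i\ne i'}F(O_i,O_{i'})}{m(m-1)}\Big]\le\frac2m\Big(\mathbb E[\mathbb E(F\mid O_1)^2]+\mathbb E[\mathbb E(F\mid O_2)^2]\Big)+\frac{2\,\mathbb EF^2}{m(m-1)},\tag{8}$$
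where $F=F(O_1,O_2)$ on the right.

In the known-design version, $\hat B_j(u)$ is unbiased by Assumptions 1–2. By (7), the three expectations in (8) are at most $2/(K\rho)$, $4/(K\rho)$ and $16/\rho^2$. Hence
$$\mathrm{var}\,\hat B_j(u)\le\frac{12}{K\rho m_j}+\frac{32}{\rho^2N_j}.\tag{9}$$

In the unknown-design version, condition on all instruments. Let $e_p$ and $e'_p$ be the deviations of the cell means of $T$ and $S$ from $\bar u(p)$ and $\bar\lambda(p)$. The pairs $(e_p,e_p')$ are independent across cells. Each component has mean zero and variance at most $1/(\rho m_j)$. We have
$$\hat B_j(u)-B_j(u)=e^\top M\bar\lambda+\bar u^\top Me'+e^\top Me'.$$
Because $M$ has zero diagonal, the last term has mean zero and is uncorrelated with the first two. Its $(p,q)$ summand can be correlated only with itself and the $(q,p)$ summand, so its variance is at most $32/(\rho m_j)^2$. With (7), this gives (9) again.

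Since $m_j-1\le\sqrt N$,
$$\sum_j\frac{\nu_j^2}{m_j}=\sum_j\nu_j\frac{m_j-1}N\le N^{-1/2},\qquad\sum_{j:m_j\ge2}\frac{\nu_j^2}{N_j}=\frac1N .$$
Thus $\mathbb E[\hat B(u)-B(u)]^2\le\sigma^2$. Put
$$\mathcal E=|\hat B(\mu)-B(\mu)|+|\hat B(\theta)-B(\theta)|+2|\hat B(\lambda)-B(\lambda)|.$$
Then $\mathbb E\mathcal E^2\le16\sigma^2$, so $\mathcal E\le4\sigma/\sqrt\gamma$ with probability at least $1-\gamma$. On that event, (4) implies $\psi^K\in I$. This proves (a).

#### 7.3.3 Length and estimation error

The cell centers of loop $r$ trace $\partial D_{rh}$ counterclockwise. In the sum for this loop, replace $\bar\lambda(k)$ by $\lambda(c_k)$. Summation by parts and the variation bound above show that the error is at most $4Lh$.

Next, $\bar u(k^*)$ is within $8Lh$ of $u$ along the segment from $c_{k^-}$ to $c_k$, and $\lambda$ has variation at most 2 around $\partial D_{rh}$. The loop sum is therefore within $20Lh$ of
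$$\oint_{\partial D_{rh}}u\,d\lambda=\int_{D_{rh}}\{u,\lambda\}\,dz .$$
This is Green's formula, which extends to continuously differentiable $u,\lambda$ by mollification.

The function $K^{-1}\sum_r\mathbb 1_{D_{rh}}$ is uniformly within $C/K$ of $w$. Hence, for any choice of the $Q_{jk}$,
$$\Big|B(u)-\sum_j\nu_j\int w\{u_j,\lambda_j\}\Big|\le C/K.\tag{10}$$
For (b), we have $\rho\ge f_0h^2$, so
$$\sigma^2\le C(K/\sqrt N+K^4/N)\le CN^{-1/3}.$$

For any numbers $x,y$, the ratio $x/y$ truncated to $[-1,1]$ is within
$$(4/\delta)\big(|x-\alpha^w\psi^w|+|y-\alpha^w|\big)$$
of $\psi^w$. This follows directly when $y\ge\delta/2$, and otherwise the displayed quantity is at least 2. Apply it to $(\hat B(\mu),\hat B(\theta))$ and to $(\alpha^K\psi^K,\alpha^K)$. Together with (3), (10) and $B(\lambda)\le3L/K$, it gives the two error bounds.

By Markov's inequality, $\mathbb P\{\hat B(\theta)<\delta/2\}\le CN^{-1/6}$. On the complementary event,
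$$\mathrm{length}(I)\le(4/\delta)\big[2B(\lambda)+\mathcal E+4\sigma/\sqrt\gamma\big].$$
Since the length never exceeds 2, this proves (b).

For (c), at most $N$ strata have $m_j\ge2$. The binomial Chernoff bound gives
$$\mathbb P(\rho<f_0h^2/2)\le N(2K+3)^2\exp\big(-C_0f_0h^2N^{1/3}\log N/8\big)\le C/N$$
for large $C_0$. Off this event, the preceding argument applies conditionally on the instruments. ∎

### 7.4 Preliminaries for the Lower Bounds

**Lemma 2.** *A threshold model satisfies Assumption 3, and all its survivor-complier effects equal $\tau$.*

*Proof.* If $z\preceq z'$, then $\lambda(z)\le\lambda(z')$. We must show that $\theta(z)\le\theta(z')$. This is immediate if $z_2\le z_2'$.

Otherwise $\lambda(z)<\lambda(z')$. For each $y\in[z_2',z_2]$ we have $\lambda(z_1,y)\le\lambda(z)<\lambda(z_1',y)$, so a unique $x(y)\in[z_1,z_1')$ satisfies $\lambda(x(y),y)=\lambda(z)$. Implicit differentiation gives
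$$\frac d{dy}\theta(x(y),y)=-\frac{\{\theta,\lambda\}}{\partial_1\lambda}<0 .$$
Hence $\theta(z)\le\theta(x(z_2'),z_2')\le\theta(z')$.

Survivor-complier status is a function of $U$, and $\mathbb E(Y^1-Y^0\mid U)=\tau$. This gives the second claim. ∎

Write $G(x)=\int_0^xg$. Given $Z=z$, a threshold model has five possible observations $o$ of $(S,SA,SY)$. Their probabilities $q(z,o)$ are fixed affine functions of
$$\lambda,\qquad\theta,\qquad G(\theta)+\tau\theta,\qquad G(\lambda)-G(\theta).\tag{11}$$
The last two quantities are the probabilities of $(S,A,Y)=(1,1,1)$ and $(1,0,1)$. Their sum is $\mu$.

**Lemma 3.** *Let $\theta<1/3$ and $\lambda>2/3$ meet the requirements on the thresholds of a threshold model. Let $H$ be continuously differentiable on $[2/3,1]$, with $|H|\le1/10$ and $|H'|\le1/5$, and let $|\tau|\le1/10$. There is a threshold model with effect $\tau$ in which*
$$G(\theta)+\tau\theta=\theta/2,\qquad\mu=\lambda/2+H(\lambda)+\tau\theta .$$
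*In these models, $q$ is a fixed affine function of $(\lambda,\theta,\mu)$.*

*Proof.* On the three successive thirds of $[0,1]$, let $g$ equal $\frac12-\tau$, then $\frac12+\tau+3H(2/3)$, then $\frac12+H'$. Both $g$ and $g+\tau$ lie in $[0,1]$, and integration gives the formulas. ∎

We will also use a standard testing argument. Consider two mixtures of models, with constant effects $\tau$ and $\tau+\epsilon$. If their data distributions have $\chi^2$ divergence at most $1/4$, their total variation distance is at most $1/4$. The two mean absolute errors of any estimator then sum to at least $3\epsilon/4$. An interval with coverage $3/4$ contains both effects with probability at least $1/4$ under the first mixture, so its expected length there is at least $\epsilon/4$.

### 7.5 Proof of Theorem 3

We construct random alternatives to $\mathbb P$, independently in each stratum. In this proof $h$ denotes a new small parameter. All constants depend only on $(\eta,f_1)$.

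#### 7.5.1 A random perturbation

Fix a smooth $\omega:\mathbb R^2\to[0,1]$ that equals 1 on $[0,1]^2$ and is supported in $(-1,2)^2$. For a constant $R\ge1$ chosen below, put
$$\xi(z)=\sum_{k\in\mathbb Z^2}V_k\,\omega\Big(\frac z{Rh}-k\Big),$$
where the $V_k$ are independent and uniform on $[-\pi,\pi]$. Then $\mathbb E\xi(z)=0$, $|\xi|\le9\pi$ and $|\nabla\xi|\le C/(Rh)$. At each $z$, some $V_k$ has coefficient 1. Thus $\xi(z)$ is exactly uniform modulo $2\pi$.

For $|b|\le1/2$, let $\zeta_b$ be the inverse of $t\mapsto t+b\cos t$. If $v$ is uniform modulo $2\pi$, then $\zeta_b(v)$ modulo $2\pi$ has density $(1-b\sin t)/(2\pi)$. Therefore
$$\mathbb E\cos\zeta_b(v)=0,\qquad\mathbb E\sin\zeta_b(v)=-b/2.\tag{12}$$

For $x\in[\eta,1-\eta]$ define $\Phi(x,b,z)=h\,\zeta_b(x/h+\xi(z))$. It satisfies
$$\Phi=x+h\xi-hb\cos(\Phi/h).$$
Hence $\mathbb E\Phi=x$ and $|\Phi-x|\le Ch$, so $\Phi\in(0,1)$ for small $h$. Differentiation gives
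$$[1-b\sin(\Phi/h)]\,d\Phi=dx+h\,d\xi-h\cos(\Phi/h)\,db.\tag{13}$$

Let $\Psi(x,b,z)=\mathbb EG(\Phi)-G(x)$. Since $g$ is Lipschitz and $\mathbb E\Phi=x$, we have $|\Psi|\le Ch^2$. The function $\Psi$ is continuously differentiable. Differentiating $\mathbb E\Phi=x$ shows that each partial derivative satisfies
$$\partial\Psi=\mathbb E\big[(g(\Phi)-g(x))\,\partial\Phi\big].$$
By (13), with constants independent of $R$,
$$|\partial_b\Psi|\le Ch^2,\qquad|\partial_x\Psi|+|\nabla_z\Psi|\le Ch.\tag{14}$$

#### 7.5.2 The alternative models

Set $\kappa=\eta/2$ and $\epsilon=\kappa h/8$, and define
$$\tilde\tau=\tau+\epsilon,\qquad\tilde g(x)=g(x)+\kappa\cos(x/h),\qquad\tilde G(x)=G(x)+\kappa h\sin(x/h).$$
For $u\in\{\lambda,\theta\}$, let the nonrandom function $b_u(z)$ solve
$$\kappa hb/2-\Psi(u(z),b,z)=\epsilon\,\theta(z).\tag{15}$$
For small $h$, the left side has derivative at least $\kappa h/4$ in $b$. It equals $\pm\kappa h/4+O(h^2)$ at $b=\pm1/2$, while the right side lies in $[0,\kappa h/8]$. There is thus a unique solution in $(-1/2,1/2)$. By (14) and the implicit function theorem, $b_u$ is continuously differentiable with $|\nabla b_u|\le C$.

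Define the new thresholds by $\tilde u(z)=\Phi(u(z),b_u(z),z)$. Equations (12) and (15) give
$$\mathbb E\tilde u=u,\qquad\mathbb E\tilde G(\tilde u)=G(u)-\epsilon\theta\qquad(u=\lambda,\theta).\tag{16}$$

By (13), $\nabla\tilde u$ equals $\nabla u+O(R^{-1}+h)$ multiplied by a scalar in $[2/3,2]$. Fix $R$ large and then take $h$ small. For every realization, the new thresholds then have bounded positive partial derivatives, and they satisfy
$$0<\tilde\theta<\tilde\lambda<1,\qquad\{\tilde\theta,\tilde\lambda\}\ge\eta/5 .$$
Both $\tilde g$ and $\tilde g+\tilde\tau$ lie in $[0,1]$, and $\tilde\mu=\tilde G(\tilde\lambda)+\tilde\tau\tilde\theta$ has a bounded continuous gradient. Consequently $\mathbb P$ and all the alternatives belong to $\mathcal T(L,\delta)$ for suitable $L,\delta$. Every alternative has effect $\tau+\epsilon$.

Let $\Delta(z,o)=\tilde q(z,o)-q(z,o)$. By (16), each quantity in (11) retains its original value on average. Hence
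$$\mathbb E\Delta(z,o)=0,\qquad|\Delta(z,o)|\le Ch .$$

#### 7.5.3 Distance between the experiments

Regularity gives $q\ge\eta^2$. Let $\Delta'$ be an independent copy of $\Delta$, and set
$$W=\int\sum_o\frac{\Delta(z,o)\Delta'(z,o)}{q(z,o)}f(z)\,dz .$$
For a stratum of size $m$, the divergence of the mixture from $\mathbb P$ satisfies $1+\chi^2=\mathbb E(1+W)^m$. Here $1+W=\int\sum_o(\tilde q\tilde q'/q)f\ge0$ and $\mathbb EW=0$. In particular, $\chi^2=0$ when $m=1$.

For $m\ge2$, split the integral over the squares $Rh(k+[0,1]^2)$. This writes $W$ as a sum of at most $Ch^{-2}$ terms, each centered and bounded by $Ch^4$. The term for square $k$ depends only on the $V_{k'}$ and their copies with $|k'-k|_\infty\le1$. Terms whose indices agree modulo 3 are therefore independent.

Apply Hölder's inequality across the nine residue classes and Hoeffding's lemma within each, as in Janson (2004). This gives
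$$\mathbb E(1+W)^m\le\mathbb Ee^{mW}\le\exp(Cm^2h^6).$$
Since $m^2\le2m(m-1)$, multiplication across strata yields $1+\chi^2\le\exp(CNh^6)$ for the full sample.

Take $h=c'(N+1)^{-1/6}$ with $c'$ small. Then $\chi^2\le1/4$. The testing argument of Section 7.4, with $\epsilon=\kappa h/8$, proves both claims. ∎

### 7.6 Proof of Proposition 2

Use $\lambda^c$ and $\theta^c$ from Section 4. For a fixed small $\epsilon>0$ and signs $v\in\{-1,1\}^3$, define
$$f=1+\epsilon v_1\theta^c,\qquad\theta=0.175+\frac{\theta^c}f,\qquad\lambda=0.8+\frac{\lambda^c+\epsilon v_2}f,\qquad\mu=\frac\lambda2+\frac{\epsilon v_3\lambda^c}f .$$
The function $f$ integrates to one. Since $1/f=1-\epsilon v_1(\theta-0.175)$,
$$\mu=\frac\lambda2+\epsilon v_3(\lambda-0.8)-\epsilon^2v_2v_3+\epsilon^3v_1v_2v_3(\theta-0.175).$$
For small $\epsilon$, Condition 1 holds, and Lemma 3 realizes these functions in $\mathcal T(L,\delta)$ with effect $\epsilon^3v_1v_2v_3$.

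The functions $f$, $f\lambda$, $f\theta$ and $f\mu$ are affine in $v$. The density of one observation is therefore affine in $v$, and that of a pair is a polynomial of degree at most two.

Draw $v$ independently across strata, uniformly subject to $v_1v_2v_3=1$ under one mixture and to $v_1v_2v_3=-1$ under the other. These two laws of $v$ have the same moments through degree two. The mixtures thus give identical data distributions for every $J$, although their effects are $\epsilon^3$ and $-\epsilon^3$. ∎

### 7.7 Proof of Theorem 4

#### 7.7.1 Upper bound

Let $V=(\partial_2w,-\partial_1w)$. Fix a smooth cutoff $\varphi$, compactly supported in $(0,1)^2$ and equal to 1 near the support of $w$. Integration by parts gives
$$\int w\{u,\lambda\}=\int u\,V\cdot\nabla(\varphi\lambda).$$
View $uV$ and $\varphi\lambda$ as periodic functions. Let $\Pi_d$ project onto the Fourier frequencies $|l|_\infty\le d$, and let $\mathcal D_d$ be its convolution kernel. Put
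$$\mathcal K(z,z')=V(z)\cdot\nabla\mathcal D_d(z-z')\,\varphi(z').$$
In stratum $j$, use the statistic
$$\frac1{N_j}\sum_{i\ne i'}\frac{\mathcal K(Z_i,Z_{i'})}{f_j(Z_i)f_j(Z_{i'})}T_iS_{i'} .$$
Its mean is $\int uV\cdot\nabla\Pi_d(\varphi\lambda)$.

Jackson's theorem gives $\|v-\Pi_dv\|_2\le Cd^{-s}\|v\|_{C^s}$ for periodic $v$. Applying Cauchy–Schwarz on dyadic frequency shells bounds the bias by
$$C\sum_{a\ge0}(2^ad)^{1-2s}\le Cd^{1-2s}.$$

Parseval's identity gives $\|\mathcal K\|_2^2\le Cd^4$. Also,
$$\int\mathcal K(\cdot,z')\lambda(z')\,dz'=V\cdot\Pi_d\nabla(\varphi\lambda),\qquad\int u(z)\mathcal K(z,\cdot)\,dz=-\varphi\,\Pi_d\,\mathrm{div}(uV).$$
Both have bounded $L_2$ norms because $s\ge1$. By (8), the variance in stratum $j$ is at most $C(1/m_j+d^4/N_j)$.

Averaging with weights $\nu_j$ gives variance at most $C(\max_jm_j+d^4)/N$. Choose $d=\lceil N^{1/(4s+2)}\rceil$, and let $\tilde\psi$ be the truncated ratio of the averages for $T=SY$ and $T=SA$. The ratio bound in Section 7.3.3 proves (a).

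#### 7.7.2 Lower bound for pairs

Independently in each stratum, draw $\beta$ uniformly from $[0.045,0.055]^2$ and set $\lambda_\beta(z)=3/4+\beta\cdot z$. The bracket $\{\theta^\circ,\lambda_\beta\}$ is bounded below by a positive constant. The first mixture applies Lemma 3 to $(\lambda_\beta,\theta^\circ)$ with $H=0$ and $\tau=0$.

For the second mixture, also draw $\phi$ uniformly from $[0,2\pi]$, independently in each stratum. Let $\kappa=1/10$, let $h$ be small, and define
$$b(z)=\kappa h^{s-1}\theta^\circ(z),\qquad t(z)=\zeta_{b(z)}\big(\lambda_\beta(z)/h+\phi\big),\qquad\tilde\lambda=h(t-\phi).$$
Apply Lemma 3 to $(\tilde\lambda,\theta^\circ)$ with
$$H(x)=\kappa h^s\sin(x/h+\phi),\qquad\tau=\kappa^2h^{2s-1}/2 .$$
Then
$$\tilde\lambda-\lambda_\beta=-hb\cos t,\qquad\tilde\mu-\tilde\lambda/2=\kappa h^s(\sin t+b/2).\tag{17}$$

As in (13), $\nabla\tilde\lambda$ equals $\beta+O(h^s)$ times a scalar in $[2/3,2]$. For small $h$, the conditions of Lemma 3 therefore hold, and the instrument strength is bounded below. The derivatives of order $r\le\lceil s\rceil$ of the functions in (17) are $O(h^{s-r})$. By interpolation, their $C^s$ norms are bounded. Both mixtures are thus supported on $\mathcal P_s(L,\delta)$ for large $L$ and small $\delta$.

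By (12) and (17), the change in $q(z,o)$ has the form
$$\Xi_{z,o}\big(\lambda_\beta(z)/h+\phi\big).$$
Here $\Xi_{z,o}$ is $2\pi$-periodic, has mean zero, is bounded by $Ch^s$, and does not depend on $\beta$.

Averaging over $\phi$ removes the terms linear in $\Xi$ from the law of a pair. Given instruments $(z,z')$, the two mixture probabilities of $(o,o')$ therefore differ by
$$\sum_{l\ne0}\hat\Xi_{z,o}(l)\,\overline{\hat\Xi_{z',o'}(l)}\ \mathbb E\,e^{il\beta\cdot(z-z')/h},$$
where hats denote Fourier coefficients. By Cauchy–Schwarz, Parseval's identity and the uniform law of $\beta$, its absolute value is at most
$$Ch^{2s}\prod_{a=1}^2\min\Big(1,\frac h{|z_a-z_a'|}\Big).$$

The probabilities under the first mixture are bounded away from zero, and $f_j\le f_1$. Squaring and integrating shows that each pair has $\chi^2$ divergence at most $Ch^{4s+2}$. For all $J=N/2$ pairs, therefore, $1+\chi^2\le\exp(CNh^{4s+2})$.

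Take $h=c'N^{-1/(4s+2)}$ with $c'$ small. The two effects differ by $\kappa^2h^{2s-1}/2$, and Section 7.4 gives the lower bound. It matches (a), whose second term is of smaller order when every $m_j=2$. ∎
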